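# Uniqueness of Stationary Solutions in Low-Gain Extremum Seeking Control of Reactor Cascades with Quadrature Demodulation

Claude

*Autonomous unpublished manuscript*

## Abstract

When extremum seeking control (ESC) adjusts the feed rate of a reactor, the phase lag of the plant changes with the operating point. The loop can then have several stable periodic solutions although the optimum is unique. This paper asks whether a fixed demodulation phase, chosen without knowledge of the plant, can remove the extra solutions at all flow rates.

We consider equal stirred tanks in series with a stable first-order reaction network whose batch yield has a single peak. The controller is the classical sinusoidal loop, with perturbation and update taken relative to the flow. Up to sign, exactly one phase works for all such plants. It is quadrature, the phase that extracts no information from a static map.

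In quadrature, the low-gain stationarity condition has at most one root, for every frequency and every relative amplitude below one. If the root exists and the gain is small enough, the full loop converges to a single periodic solution from every initial state. For a nondegenerate peak, many tanks $n$ and small amplitude $a$, the root exists and its loss is $O(1/n+a^2)$, uniformly in frequency. For every other phase, some plant in the class has any prescribed number of stable periodic solutions or more. The root always exists for the reaction $A\to B\to C$, so global convergence holds for the reactor in which Trollberg and Jacobsen found five coexisting solutions.

**Keywords:** extremum seeking control; uniqueness; global convergence; residence time distribution; total positivity

## 1. Introduction

Extremum seeking control optimizes a plant by perturbing its input and correlating the output with the perturbation. Krstić and Wang [1] proved that the classical loop has a stable periodic solution near the optimum, and Tan, Nešić and Mareels [2] established semi-global practical stability. Both results require a perturbation that is slow relative to the plant. Trollberg and Jacobsen [3] showed that, without this separation, stationarity is a condition on the local phase lag and can hold far from the optimum. In a tubular reactor with 40 cells they found five periodic solutions, three of them stable, and concluded that the loop generally has to be started near the optimum. Kim [4] has since used this reactor as a benchmark for a sliding-mode method with a local convergence guarantee. For static maps, Karafyllis and Krstic [5] proved that one periodic solution attracts a prescribed bounded set when amplitude and gain are small. High-frequency schemes are available for Wiener–Hammerstein plants [6] and, under a regional Lyapunov condition, for input-affine plants [7]. The controller of Guay and Dochain [7] contains a quadrature channel with the same correction for the high-pass filter as is used below. None of these results gives uniqueness over all flow rates at an arbitrary fixed frequency.

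In this paper we ask whether the multiplicity in [3] can be removed by choosing the demodulation phase. Ordinary phase compensation cannot do this, since the lag varies with the flow by several multiples of $\pi$. In Section 2 we derive a low-gain stationarity condition that is exact in amplitude and frequency. It shows that the loop assigns a weight to each residence time, and that this weight keeps one sign only in quadrature. In Section 3 we locate a near-optimal stationary point for long cascades and small amplitudes. In Section 4 we prove uniqueness in quadrature for a single-peaked batch yield, and show that every other phase fails for some kinetics. In Section 5 we prove global convergence of the full loop for first-order cascades, provided that a stationary point exists and the gain is small. Section 6 applies the results to the reactor of [3].

## 2. An exact condition for stationarity

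In this section we describe the plant and the loop, and compute the mean of the demodulated output.

### 2.1 The reactor and the ESC loop

Consider a reactor of unit volume with flow $v(t)>0$. Let $\Phi(s)$ be the batch yield, that is, the value of feed that has reacted for time $s$. Let $E$ be the residence time density at unit flow, and put

$$
S(\theta)=\int_\theta^\infty E,\qquad W(t,s)=\int_{t-s}^t v .
$$

If the flow pattern does not depend on the flow rate, the fraction of the outflow older than $s$ is $S(W(t,s))$. The mean yield at the outlet is then

$$
y(t)=\Phi(0)+\int_0^\infty \Phi'(s)\,S(W(t,s))\,ds. \tag{1}
$$

This is the segregated flow model [8], with residence measured in pumped volume as in [9]. We assume throughout:

- **(A1)** $E$ is a positive $C^1$ probability density on $(0,\infty)$, and $\theta E'(\theta)/E(\theta)$ is strictly decreasing.
- **(A2)** $\Phi\in C^1[0,\infty)$, $\Phi'$ is integrable, and for some $s^*>0$ we have $\Phi'>0$ on $(0,s^*)$ and $\Phi'<0$ on $(s^*,\infty)$.

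Our main case, called a *cascade*, consists of $n\ge1$ equal tanks with first-order kinetics:

$$
\dot x_j=Kx_j+nv(x_{j-1}-x_j),\quad j=1,\dots,n,\qquad y=h^Tx_n. \tag{2}
$$

The feed vector $x_0$ is constant and $K$ is Hurwitz. By variation of constants, the output after transients is $\int_0^\infty\Phi(s)E(W(t,s))v(t-s)\,ds$, where

$$
\Phi(s)=h^Te^{Ks}x_0,\qquad E(\theta)=\frac{n^n\theta^{n-1}e^{-n\theta}}{(n-1)!}.
$$

Integration by parts gives (1). This density satisfies (A1), as do the lognormal and inverse Gaussian densities.

Under (A1), the ratio $E(ur)/E(ur_0)$ increases strictly with $u$ if $r<r_0$, and decreases strictly if $r>r_0$. Suppose that $f\ge0$ on $(0,r_0)$, $f\le0$ on $(r_0,\infty)$, and $f$ is not almost everywhere zero. Then, provided that the integrals converge,

$$
u\longmapsto \frac{1}{E(ur_0)}\int_0^\infty f(r)E(ur)\,dr\quad\text{is strictly increasing.} \tag{3}
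$$

The steady-state map $J$ of (1) satisfies

$$
J'(u)=-\int_0^\infty\Phi'(s)\,s\,E(us)\,ds. \tag{4}
$$

Differentiation is allowed because $\theta E(\theta)$ is a log-concave density in $\log\theta$, and hence bounded. By (3), $J$ has at most one critical point, and such a point is its maximum.

The ESC loop is

$$
\begin{aligned}
v&=e^p(1+a\sin\omega t), & \dot\eta&=\omega_h(y-\eta),\\
\dot p&=k\xi, & \dot\xi&=\omega_l\big((y-\eta)\sin(\omega t-\varphi_0)-\xi\big),
\end{aligned} \tag{5}
$$

with $0<a<1$ and $\omega,\omega_h,\omega_l,k>0$. It differs from the loop in [3] in two ways. The demodulation signal has a lag $\varphi_0$. Also, perturbation and update are relative to the nominal flow $u=e^p$, which keeps the flow positive.

### 2.2 Stationary points of the loop

Let $T=2\pi/\omega$, and let $\langle\cdot\rangle$ denote the mean over a period. With the high-pass filter $F_H(i\omega)=i\omega/(i\omega+\omega_h)$, define

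$$
H=|F_H(i\omega)|,\qquad \varphi=\varphi_0+\angle F_H(i\omega).
$$

For $T$-periodic signals the filter equations give $\langle\xi\rangle=H\langle y\sin(\omega t-\varphi)\rangle$, and this mean must vanish on a periodic solution. We therefore let $y_u$ be the periodic output at fixed nominal flow $u$ and define

$$
L(u)=\langle y_u(t)\sin(\omega t-\varphi)\rangle .
$$

Zeros of $L$ are called *stationary points*. Section 5 connects them rigorously to solutions of (5) at small gain.

At fixed $u$,

$$
W(t,s)=u\big(s+b(s)\sin\vartheta\big),\qquad b(s)=\frac{2a}{\omega}\sin\frac{\omega s}{2},\qquad \vartheta=\omega t-\frac{\omega s}{2}.
$$

Note that $|b'|\le a$ and $|b(s)|\le as$. Expand

$$
\sin(\omega t-\varphi)=\sin\vartheta\cos(\omega s/2-\varphi)+\cos\vartheta\sin(\omega s/2-\varphi).
$$

The second term has zero mean against any function of $\sin\vartheta$. For the first, integration by parts in $\vartheta$ gives

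$$
\langle S(W)\sin\vartheta\rangle=-ub(s)\langle E(W)\cos^2\vartheta\rangle .
$$

Inserting this in (1) and substituting $z=\sin\vartheta$, we obtain

$$
L(u)=-\frac{au}{2}\int_0^\infty\Phi'(s)\,w(s)\,E_a(u,s)\,ds, \tag{6}
$$

where

$$
w(s)=\frac{\sin\varphi+\sin(\omega s-\varphi)}{\omega},\qquad
E_a(u,s)=\frac2\pi\int_{-1}^1E\big(u(s+zb(s))\big)\sqrt{1-z^2}\,dz .
$$

The semicircle weight is familiar from finite-amplitude averaging in ESC; see, e.g., [7]. Here its width depends on the age $s$.

### 2.3 Interpretation as a weighting of residence times

Linearization of (1) gives the frequency response

$$
G_u(i\omega)=-\int_0^\infty\Phi'(s)E(us)\frac{1-e^{-i\omega s}}{i\omega}\,ds .
$$

Hence $L(u)/a\to\frac u2\operatorname{Re}\{e^{i\varphi}G_u(i\omega)\}$ as $a\to0$. For $\varphi_0=0$ this is the phase condition of [3], so working relative to the flow does not by itself remove any solutions.

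Comparing (6) with (4), we see that the loop replaces the weight $s$ in the true gradient by $w(s)$. The usual choice $\varphi\approx0$ makes the two agree for small $s$. But $w$ ranges between $(\sin\varphi-1)/\omega$ and $(\sin\varphi+1)/\omega$, so some ages count with the wrong sign. The weight is nonnegative only in *quadrature*:

$$
\varphi=\frac\pi2,\qquad\text{that is,}\qquad \varphi_0=\arctan\frac{\omega}{\omega_h}. \tag{7}
$$

This rule contains controller parameters only. The choice $\varphi=-\pi/2$ merely reverses the sign of the gain.

In quadrature, $w=\omega b^2/(2a^2)$. The substitution $r=s+zb(s)$ turns (6) into

$$
L(u)=-\frac{\omega u}{2\pi a}\int_0^\infty\psi(r)E(ur)\,dr,\qquad
\psi(r)=\int_0^\infty\Phi'(s)Q(r,s)\,ds, \tag{8}
$$

with $Q(r,s)=\sqrt{(b(s)^2-(r-s)^2)_+}$.

## 3. Near-optimality in quadrature

Quadrature demodulation of a static map gives zero identically, so the usual argument for near-optimality is unavailable. We show directly that a long cascade has a near-optimal stationary point at every frequency. This includes the frequencies at which $w(s^*)=0$.

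Assume (7), $n\ge2$ and $a\le1/2$. By (8), $-L(u)$ is a positive multiple of the mean of $\Phi'(s)$ under the probability law $\nu$ with density proportional to $Q(r,s)E(ur)$. We show that $us$ is concentrated near $1$ under $\nu$.

If $Q(r,s)>0$, then $|r-s|\le|b(s)|\le2|b(r)|$. If $|r-s|\le|b(r)|/4$, then $|b(s)|\ge3|b(r)|/4$, and so $Q\ge|b(r)|/\sqrt2$. Consequently,

$$
\tfrac13b(r)^2\le\int_0^\infty Q(r,s)\,ds\le8b(r)^2. \tag{9}
$$

Let $\Theta$ have density $E$. Its mean is $1$, its variance is $1/n$, and its fourth central moment is $3/n^2+6/n^3\le6/n^2$. Put $\lambda=\omega/u$, $f(\theta)=\sin(\lambda\theta/2)$ and $F=\mathbf E f(\Theta)^2$. Bernoulli's inequality gives

$$
F\ge\frac{1-|\mathbf E e^{i\lambda\Theta}|}{2}
=\frac{1-(1+\lambda^2/n^2)^{-n/2}}2\ge\frac{\lambda^2}{2(2n+\lambda^2)} .
$$

If $\lambda^2\ge n$, then $f^2\le1\le6F$. If $\lambda^2\le n$, then $\lambda^2\le6nF$. In that case, averaging $f(\theta)^2\le2f(\Theta)^2+\frac{\lambda^2}2(\theta-\Theta)^2$ over $\Theta$ gives

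$$
f(\theta)^2\le F\big(5+3n(\theta-1)^2\big).
$$

In both cases $\mathbf E[(\Theta-1)^2f(\Theta)^2]\le23F/n$. By (9), it follows that $\mathbf E_\nu(ur-1)^2\le24\cdot23/n$.

On the support of $\nu$ we have $|s-r|\le2ar$. With $\varepsilon=n^{-1/2}+a$ and an absolute constant $C$, we thus get $\mathbf E_\nu|us-1|\le C\varepsilon$, and

$$
\big|\mathbf E_\nu\Phi'(s)-\Phi'(1/u)\big|\le \frac{C\varepsilon}{u}\sup|\Phi''| .
$$

Suppose that $\Phi''(s^*)<0$. For a large enough constant $C'$ and small $\varepsilon$, the function $L$ then has opposite signs at the two points $1/u=s^*\pm C'\varepsilon$. It has a zero $\bar u$ between them.

Finally, $y_{\bar u}(t)$ is the mean of $\Phi(s)$ over the random age $s$ defined by $W(t,s)=\Theta$. This age satisfies $|\bar us-\Theta|\le2a\Theta$, so $\mathbf E(s-s^*)^2=O(\varepsilon^2)$. Taylor's formula at $s^*$ completes the proof of the following result.

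**Theorem 1.** *Consider a cascade with (A2) and $\Phi''(s^*)<0$, demodulated in quadrature. There are $\varepsilon_0,C>0$, depending only on $\Phi$, with the following property. If $\varepsilon=n^{-1/2}+a\le\varepsilon_0$, then for every $\omega>0$ there is a stationary point $\bar u$ with*

$$
|1/\bar u-s^*|\le C\varepsilon,\qquad \Phi(s^*)-y_{\bar u}(t)\le C\varepsilon^2\quad\text{for all }t .
$$

No flow policy can give an output above $\Phi(s^*)$ in (1), so this also bounds the loss relative to the best steady state.

## 4. Uniqueness and multiplicity of stationary points

We now show that quadrature admits no second stationary point, and that no other phase has this property. The tool is the variation diminishing property of totally positive kernels [10]. We prove the elementary case that is needed.

### 4.1 Uniqueness in quadrature

We first show that $\psi$ in (8) changes sign exactly once. Since $a<1$, both functions $s_\pm(s)=s\pm|b(s)|$ are increasing. The kernel factors as

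$$
Q(r,s)^2=\big(r-s_-(s)\big)_+\,\big(s_+(s)-r\big)_+ .
$$

Let $r_1<r_2$ and $s_1<s_2$. We claim that

$$
Q(r_1,s_1)Q(r_2,s_2)\ge Q(r_1,s_2)Q(r_2,s_1). \tag{10}
$$

It suffices to check the same inequality for each of the two factors. If its right side is zero, there is nothing to prove. Otherwise all four terms are positive, and the left side exceeds the right side by $(r_2-r_1)\big(s_\mp(s_2)-s_\mp(s_1)\big)\ge0$.

Write $\psi=\psi_1-\psi_2$, where $\psi_1,\psi_2\ge0$ are the integrals of $|\Phi'|Q$ over $s<s^*$ and $s>s^*$, respectively. Multiply (10) by $|\Phi'(s_1)\Phi'(s_2)|$ and integrate over $s_1<s^*<s_2$. This gives

$$
\psi_1(r_1)\psi_2(r_2)\ge\psi_2(r_1)\psi_1(r_2),
$$

which excludes $\psi(r_1)<0<\psi(r_2)$.

Moreover, $Q(r,s)>0$ requires $(1-a)s<r<(1+a)s$, and $Q(r,r)=|b(r)|$. Hence $\psi(r)>0$ for $r<(1-a)s^*$ and $\psi(r)<0$ for $r>(1+a)s^*$, except at multiples of $T$, where $\psi$ vanishes. The number $r^*=\sup\{r:\psi(r)>0\}$ is therefore positive and finite, with $\psi\ge0$ below it and $\psi\le0$ above it. By (3) and (8), the function $L(u)/(uE(ur^*))$ is strictly decreasing.

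For a cascade, $\psi$ decays exponentially and

$$
L(u)=-c\,u^ne^{-nur^*}\Lambda(u),\qquad
\Lambda(u)=\int_0^\infty\psi(r)r^{n-1}e^{-nu(r-r^*)}\,dr,
$$

with $c>0$. The function $\Lambda$ is smooth on $[0,\infty)$, and $\Lambda'>0$. As $u\to\infty$, the contribution from $r<r^*$ tends to infinity while the rest stays bounded. Thus $L$ has a zero exactly when $\Lambda(0)<0$.

**Theorem 2.** *Assume (A1), (A2) and quadrature demodulation. For every $\omega>0$ and $a\in(0,1)$ there is at most one stationary point $\bar u$. If it exists, then $L>0$ below $\bar u$ and $L<0$ above it. For a cascade, it exists if and only if*

$$
\int_0^\infty\Phi'(s)\,b(s)^2\int_{-1}^1\big(s+zb(s)\big)^{n-1}\sqrt{1-z^2}\,dz\,ds<0. \tag{11}
$$

*In that case $L'(\bar u)<0$, and $L(u)/u^n$ has a positive limit as $u\to0$.*

### 4.2 Multiplicity for every other phase

Fix $n,\omega,a$, an integer $N\ge1$, and a phase with $\cos\varphi\ne0$. Then $w$ is periodic and takes both signs. We construct kinetics for which $L$ changes sign at least $2N$ times.

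Choose ages $0<s_0<\dots<s_{2N}$ with $s_{i+1}/s_i\ge D$. Let $w$ attain its maximum at $s_0$ and at the ages with odd index, and its minimum at the others. Put $\alpha_i=(-1)^is_i/w(s_i)$. Then $\alpha_0>0$, and $\alpha_i<0$ for $i\ge1$.

If $\Phi'$ is replaced by the measure $\sum\alpha_i\delta_{s_i}$, the right side of (6) becomes

$$
-\frac a2\sum_{i=0}^{2N}(-1)^i\,us_iE_a(u,s_i). \tag{12}
$$

The quantity $us_iE_a(u,s_i)$ is at least $\min_{|\theta-1|\le a}E(\theta)$ at $u=1/s_i$. It is at most $C(us_i)^ne^{-n(1-a)us_i}$ for all $u$. For large $D$, (12) therefore alternates in sign at the points $1/s_i$. The right side of (4) is also positive at $u=1/s_{2N}$, because $|\alpha_{2N}|/\alpha_0$ is large and $\theta E(\theta)$ is bounded.

To realize this measure approximately, take a finite chain $A_0\to A_1\to\cdots$ with all rate constants equal to $\kappa$, fed with $A_0$. The final inert product is omitted from the state, so $K$ is Hurwitz. Let $m_i=\lceil\kappa s_i\rceil$, and take the output $-\sum_i\alpha_i\sum_{j<m_i}[A_j]$. In a batch, $[A_j]=e^{-\kappa s}(\kappa s)^j/j!$, and so

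$$
\Phi'(s)=\sum_i\alpha_i\frac{\kappa^{m_i}s^{m_i-1}e^{-\kappa s}}{(m_i-1)!}.
$$

For large $\kappa$ the $m_i$ are distinct, and Descartes' rule of signs gives (A2). The $i$th density converges weakly to $\delta_{s_i}$ as $\kappa\to\infty$. Hence $L$ converges to (12) uniformly on $[1/s_{2N},1/s_0]$, and the signs found above persist. Also $J'<0$ for large $u$, by the argument used for $\Lambda$. Thus $J$ has a maximum.

On this interval, write $L=\alpha_0L_0+L_1$. The coefficient $L_0$ has no zero when $\kappa$ is large. By Sard's theorem, an arbitrarily small change of $\alpha_0$ makes it a regular value of $-L_1/L_0$. All zeros of $L$ in the interval are then simple, and we have proved the following.

**Theorem 3.** *Let $\cos\varphi\ne0$. For any $n\ge1$, $\omega>0$, $a\in(0,1)$ and $N$, there is a cascade satisfying (A2) whose steady-state map has a maximum and no other critical point, but which has at least $N$ stationary points with $L'<0$.*

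By Section 5.1, these points give $N$ stable periodic solutions for every sufficiently small gain.

### 4.3 A sampled loop with arbitrary gain

For fixed $n$, the offset allowed by Theorem 1 need not vanish as $\omega\to0$, since $w(s)$ then becomes proportional to $s^2$ rather than $s$. A square wave removes this offset and retains uniqueness.

In period $i$, apply the flow $e^{p_i}(1+a)$ during the first half and $e^{p_i}(1-a)$ during the second half. Then update

$$
p_{i+1}=p_i+k\big[y(iT+T/2)-y(iT+T)\big]. \tag{13}
$$

Sampled schemes are usually analyzed with a waiting time long enough for the plant to settle [11]. We impose no such condition.

On a $T$-periodic solution, $u=e^{p_i}$ is constant. At the two sampling instants, $W=us_\pm(s)$, where now $s_\pm(s)=s\pm a\operatorname{dist}(s,T\mathbf Z)$. By (1), the bracket in (13) equals

$$
-u\int_0^\infty\!\!\int_0^\infty\Phi'(s)\,\mathbf 1\{s_-(s)<r<s_+(s)\}\,E(ur)\,dr\,ds .
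$$

The functions $s_\pm$ are increasing, so the indicator satisfies (10). The argument of Section 4.1 shows that the bracket has at most one zero.

For $s\le T/2$ we have $s_\pm=(1\pm a)s$. The bracket thus differs from $J((1+a)u)-J((1-a)u)$ by at most $\int_{T/2}^\infty|\Phi'|$. If $J$ has a maximum at $u^*$, this difference of values of $J$ is positive at $u=u^*/(1+a)$ and negative at $u=u^*/(1-a)$.

**Theorem 4.** *Under (A1) and (A2), the loop (1), (13) has at most one $T$-periodic solution, for every $T>0$, $a\in(0,1)$ and $k\ne0$. If $J$ has a maximum at $u^*$ and $T$ is large enough for the given $a$, the solution exists and its two flow levels bracket $u^*$.*

## 5. Global stability of the stationary solution

We return to the sinusoidal loop (2), (5), and show that the stationary point in Theorem 2 gives a periodic solution that attracts all others. As in [5], we first trap the solutions in a small set and then use contraction. The difficulty is that $L$ tends to zero at both ends of the flow range. Averaging on compact sets [12] would therefore give a gain bound that depends on the initial state.

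Below, $c$ and $C$ denote positive constants that do not depend on $k$ or on the initial state.

### 5.1 Local stability

This subsection applies to any phase. The state $X=(x,\eta,\xi)$ satisfies a linear equation $\dot X=\mathcal A(t,v)X+v\mathcal B$. The transition matrix of its $x$-block is the Kronecker product of a substochastic transport matrix with $e^{K(t-t_0)}$, and the filters follow in series. We can therefore choose $\gamma>0$, with $2\gamma<\min(\omega_h,\omega_l)$, such that both $e^{K(t-t_0)}$ and the transition matrix of $\mathcal A$ are bounded by $Ce^{-2\gamma(t-t_0)}$, for every positive flow.

For fixed $p$, let $\bar X(t,p)$ be the periodic solution. It is smooth in $p$. Along (5), the deviation $\zeta=X-\bar X(t,p)$ satisfies

$$
\dot\zeta=\mathcal A\zeta-k\xi\,\partial_p\bar X. \tag{14}
$$

The period map thus has the form

$$
(p,\zeta)\mapsto\big(p+kf_1(p,\zeta,k),\;M(p)\zeta+kf_2(p,\zeta,k)\big).
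$$

Here $f_1,f_2,M$ are smooth, $M(p)$ has spectral radius below one, and $f_1(p,0,0)=THL(e^p)$.

Suppose that $L(\bar u)=0$ and $L'(\bar u)<0$, and put $\bar p=\log\bar u$. The implicit function theorem, applied to $f_1=0$ and $(M-I)\zeta+kf_2=0$, gives a fixed point within $O(k)$ of $(\bar p,0)$.

Choose a norm in which $\|M(\bar p)\|<1$. For a fixed $R$, consider the convex set

$$
\mathcal N_R=\{|p-\bar p|\le Rk,\ \|\zeta\|\le Rk\}.
$$

On this set, the Jacobian of the period map is

$$
\begin{pmatrix}1+kTH\bar uL'(\bar u)+O(k^2)&O(k)\\O(k)&M(\bar p)+O(k)\end{pmatrix}.
$$

In the norm $|\Delta p|+\sqrt k\,\|\Delta\zeta\|$, its norm is at most $1-ck$ for small $k$. Take $R$ so large that $\mathcal N_R$ contains the fixed point. The periodic solution is then locally exponentially stable, and it attracts every solution that eventually stays in $\mathcal N_R$.

### 5.2 Estimates that are uniform in the flow

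By (A2) and analyticity, $\Phi'(s)/s^{\ell-1}$ has a positive limit at zero for some integer $\ell\ge1$. Hence $|\Phi'(s)|\le Cs^{\ell-1}e^{-2\gamma s}$. Define

$$
\rho(p)=\min(e^{np},e^{-\ell p}),\qquad Y(t,p)=y_{e^p}(t).
$$

We will show that the error caused by the motion of $p$ is eventually of order $k\rho(p)^2$.

At fixed $u=e^p$, we have $\partial_pY=-\int\Phi'(s)\,WE(W)\,ds$ and $WE(W)\le C(us)^ne^{-n(1-a)us}$. Dropping one of the two exponential factors at a time gives

$$
|\partial_pY|\le C\rho(p). \tag{15}
$$

By (1), $Y\to0$ as $p\to-\infty$ and $Y\to\Phi(0)$ as $p\to\infty$. Integrating (15), we get

$$
|Y|\le Ce^{np},\qquad |Y-\Phi(0)|\le Ce^{-\ell p}. \tag{16}
$$

Now take any solution of the loop. The forced part of $y$ is bounded by $\sup|\Phi|$, and the remainder decays. The solution therefore exists for all future times, and eventually $|y|,|\eta|,|\xi|\le B:=2\sup|\Phi|+1$. Shift time by a multiple of $T$ so that this holds for $t\ge0$, and set $p(t)=p(0)$ for $t<0$. Then $|\dot p|\le kB$ on the whole line. We require

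$$
kB\le1,\qquad 2(n+\ell)kB<\gamma. \tag{17}
$$

Let $\tilde X$ be the response to this extended flow that equals $\bar X(t,p(0))$ for $t\le0$. Its output $\tilde y$ is given by (1), and $X-\tilde X=O(e^{-2\gamma t})$. Constants in such exponentially decaying terms may depend on the initial state. Put

$$
V(t)=\sup_{\sigma\ge0}e^{-\gamma\sigma}|\dot p(t-\sigma)|\le1 .
$$

The logarithms of $W(t,s)$ and of its value with $p$ frozen at $p(t)$ differ by at most $\min(kBs,\;se^{\gamma s}V(t))$. For $\theta$ between these two volumes, (17) gives

$$
\theta E(\theta)\le C\min(\theta^n,\theta^{-\ell})\le C\rho(p(t))\,(s^n+s^{-\ell})\,e^{\gamma s/2}.
$$

Since $dS/d\log\theta=-\theta E(\theta)$, the mean value theorem yields

$$
|\tilde y(t)-Y(t,p(t))|\le C\rho(p)V\int_0^\infty(s^{n+\ell}+1)e^{-\gamma s/2}\,ds\le C\rho(p)V. \tag{18}
$$

In particular, $\tilde y$ also satisfies both bounds in (16).

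The high-pass filter removes constants, so either bound may be passed through the filters. By (17), the functions $e^{np}$ and $e^{-\ell p}$ grow backward in time at a rate below $\gamma/2$, whereas the filter kernels decay at a rate above $2\gamma$. Hence $|\tilde\xi|$ is bounded by both $Ce^{np}$ and $Ce^{-\ell p}$. It follows that

$$
|\dot p|\le Ck\rho(p)+O(e^{-2\gamma t}),\qquad V\le Ck\rho(p)+O(e^{-\gamma t}).
$$

Finally, $\rho(p(t))^2\ge\rho(p(0))^2e^{-2(n+\ell)kBt}$, so (17) implies $e^{-\gamma t}=o(\rho(p(t))^2)$. Together with (18), this shows that for all sufficiently large $t$,

$$
|\dot p|\le Ck\rho(p),\qquad |y-Y(t,p)|\le Ck\rho(p)^2. \tag{19}
$$

The initial state affects only the time from which (19) holds.

### 5.3 Convergence from every initial state

Assume quadrature, and assume that the stationary point $\bar u=e^{\bar p}$ exists. Substitute $s=\sigma/u$ in (6) and use $w(s)\sim\omega s^2/2$ and $ub(\sigma/u)\to a\sigma$. Dominated convergence, with majorant $C\sigma^{n+\ell}e^{-n(1-a)\sigma}$, shows that $u^{\ell+1}L(u)$ has a negative limit as $u\to\infty$.

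Since $\ell+1\le2\ell$, this limit and Theorem 2 give

$$
\operatorname{sgn}(\bar p-p)\,L(e^p)\ge c\min(1,|p-\bar p|)\,\rho(p)^2\qquad\text{for all }p. \tag{20}
$$

It remains to remove the oscillating terms from $\dot p$. Let $g$ be the periodic solution of $\dot g=\omega_hg-\sin(\omega t-\varphi_0)$. Then $\dot g=-H\sin(\omega t-\varphi)$, and

$$
(y-\eta)\sin(\omega t-\varphi_0)=\frac d{dt}(g\eta)+Hy\sin(\omega t-\varphi).
$$

Define

$$
\chi(t,p)=H\int_0^t\big[Y(\sigma,p)\sin(\omega\sigma-\varphi)-L(e^p)\big]\,d\sigma,\qquad
P=p+k\Big(\frac\xi{\omega_l}-g\eta-\chi(t,p)\Big).
$$

The function $\chi$ is periodic in $t$ and bounded, and $|\partial_p\chi|\le C\rho$ by (15). Differentiation gives

$$
\dot P=kHL(e^p)+kH(y-Y)\sin(\omega t-\varphi)-k\dot p\,\partial_p\chi .
$$

By (19), there is a constant $C_1$, independent of $k$ and of the solution, such that eventually

$$
|P-p|\le C_1k,\qquad |\dot P-kHL(e^p)|\le C_1k^2\rho(p)^2 .
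$$

Put $C_2=C_1+2C_1/(cH)$, with $c$ from (20), and take $k\le1/C_2$. Whenever $|P-\bar p|\ge C_2k$, the numbers $P-\bar p$ and $p-\bar p$ have the same sign, and (20) gives

$$
\frac d{dt}|P-\bar p|\le-C_1k^2\rho(p)^2 .
$$

Thus $P$ and $p$ stay bounded, and $\rho(p)$ stays bounded away from zero. Consequently $|P-\bar p|\le C_2k$ after a finite time. Equation (14) then gives $\|\zeta\|\le Ck$ eventually. Every solution therefore ends in $\mathcal N_R$, for an $R$ that depends neither on the solution nor on $k$. Section 5.1 completes the proof of the main result.

**Theorem 5.** *Consider a cascade (2) satisfying (A2), with the loop (5) in quadrature (7). Fix any $\omega,\omega_h,\omega_l>0$ and $a\in(0,1)$, and suppose that the stationary point $\bar u$ exists, that is, that (11) holds. Then there is $k^*>0$ such that, for $0<k<k^*$:*

1. *the loop has a locally exponentially stable $T$-periodic solution with $p=\log\bar u+O(k)$ and $y=y_{\bar u}+O(k)$;*
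2. *every solution converges to it, whatever the initial flow, concentrations and filter states.*

*In particular, the loop has no other periodic solution of any period.*

## 6. Example: Quadrature ESC applied to a tubular reactor

The example in [3] is the reaction $A\to B\to C$, with rate constants $k_1,k_2>0$, feed $A$ and output $B$. Its spatial discretization is exactly the cascade (2). The batch yield is

$$
\Phi(s)=\frac{k_1}{k_1-k_2}\big(e^{-k_2s}-e^{-k_1s}\big),
$$

understood as a limit when $k_1=k_2$. It satisfies (A2). We verify (11) for all parameter values.

The derivative $\Phi'(s)$ is $k_1$ times the average of $(1-\kappa s)e^{-\kappa s}$ over $\kappa$ between $k_1$ and $k_2$. When the power in (11) is expanded, the odd powers of $z$ integrate to zero. It therefore suffices to show that

$$
\int_0^\infty(1-\kappa s)\,s^je^{-\kappa s}\sin^{2m}\frac{\omega s}2\,ds<0\qquad(j\ge0,\ m\ge1,\ \kappa>0). \tag{21}
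$$

Let $I_m(\kappa)=\int_0^\infty e^{-\kappa s}\sin^{2m}(\omega s/2)\,ds$. Two integrations by parts give

$$
(\kappa^2+m^2\omega^2)I_m=\tfrac12m(2m-1)\omega^2I_{m-1},\qquad I_0=1/\kappa .
$$

Hence $\kappa I_m$ has a negative derivative for $m\ge1$. The probability density proportional to $e^{-\kappa s}\sin^{2m}(\omega s/2)$ thus has mean $-I_m'/I_m>1/\kappa$. Weighting it by $s^j$ can only increase the mean, since ratios of consecutive moments increase by the Cauchy–Schwarz inequality. This proves (21).

**Corollary 6.** *For $A\to B\to C$ with quadrature demodulation, the conclusions of Theorem 5 hold for all rate constants, any number of tanks, all perturbation and filter frequencies, and every $a\in(0,1)$. The bound $k^*$ may depend on these parameters.*

The values used in [3] are $n=40$, $k_1=1$, $k_2=0.02$, $\omega=0.4$ and $\omega_h=0.1\omega$. With $\varphi_0=0$, the effective phase is $\varphi\approx5.7^\circ$, and five solutions coexist. Rule (7) prescribes $\varphi_0\approx84.3^\circ$ instead. In the small-amplitude limit, the stationarity condition then reads

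$$
k_1\Gamma(nu+k_1)=k_2\Gamma(nu+k_2),\qquad \Gamma(z)=z^{-n}-\operatorname{Re}(z+i\omega)^{-n}.
$$

Its root is $\bar u\approx0.248$. The steady-state optimum is $u^*\approx0.244$, with $J(u^*)\approx0.9196$, and the two steady-state yields differ by less than $10^{-4}$.

## 7. Conclusions and discussion

Trollberg and Jacobsen [3] showed that a varying phase lag creates stationary solutions unrelated to the optimum. For reactors satisfying (A1) and (A2), we have traced this multiplicity to the sign changes of one weight on residence times, which depends on the controller alone. Quadrature makes the weight nonnegative, and total positivity then allows at most one stationary point, at any amplitude below one and any frequency. For first-order cascades at small gain, this point, when it exists, gives a globally attracting periodic solution. Every phase that extracts a gradient from a static map admits arbitrarily many stable solutions for suitable kinetics.

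The results have limits. The gain bound is not explicit, and convergence from extreme flows is slow because $L$ is small there. For general residence time densities and for the sampled loop, we have proved uniqueness but not convergence. With few tanks, the sinusoidal loop can settle noticeably away from the optimum. Ideal plug flow is excluded by (A1), and indeed its output is constant whenever the residence time is a multiple of $T$.

Finally, nonlinear kinetics are covered only when the flow is segregated, since (1) is otherwise unavailable. Whether a comparable phase rule exists for well-mixed bioreactors remains open.
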